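\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\ov}{\overline}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal E'}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Phaseless inverse source scattering problem without reference sources: phase retrieval, stability and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known methods for determining an acoustic source uniquely from phaseless data add reference sources to the scattering system. We show that in the near field no reference source is needed. Given a complex valued source with nonzero mean in two or three dimensions, we find all sources that produce the same intensity on an arbitrarily small flat detector over an arbitrarily narrow frequency band. They differ from the given one by a constant phase and an explicit radial Fourier multiplier. The multiplier is trivial unless the source is nonradiating for some nonreal value of $k^2$. Thus the location and the outer shape of the source are always determined, and a generic source is determined up to the constant phase. The same holds for smooth closed measurement surfaces. For analytic closed surfaces in three dimensions we use one additional phaseless far field direction. It is not needed within the class of real sources, for nonnegative sources, for sufficiently distant surfaces, or for generic sources inside a sphere. On analytic surfaces enclosing the source the phase retrieval is also shown to be H\"older stable.

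\vspace{.2in} {\bf Keywords:} Phaseless data; inverse source problem; phase retrieval; uniqueness; stability.

\vspace{.2in} {\bf AMS subject classifications:} 35R30, 35J05, 35P25, 78A46
\end{abstract}

\section{Introduction}

Recovering a source from the waves it radiates is a basic task in acoustic imaging and antenna design. One frequency is not enough, because there are nonradiating sources \cite{BC}. A band of frequencies does determine the source when the phase is measured, and the stability of this linear problem is well understood \cite{BLT10,CIL,EV}.

Many detectors record only the intensity, and the problem then becomes nonlinear. Bao, Lin and Triki \cite{BLT11} treated it numerically. Zhang, Guo, Li and Liu \cite{ZGLL} named nonuniqueness as the main difficulty and recovered the phase by adding known point sources. Ji, Liu and Zhang \cite{JLZ} formulated the problem without reference sources and noted that the data cannot see a constant phase factor. They then proved uniqueness after adding at most three reference point sources. Later work has kept the reference sources, for electromagnetic waves \cite{JL}, layered media \cite{CGZ} and random sources \cite{CLSWZ}. The holographic results of Novikov and Sivkin \cite{Nov,NS} use a known reference wave. Klibanov \cite{Kli} recovers a sound speed from intensities, with a known source that does not vanish at the detectors. To our knowledge, it has not been determined what the near field intensity of an unknown complex source says about that source. This paper answers the question for sources with nonzero mean.

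We first fix the model. Let $n=2,3$, and let $D\subset\R^n$ be a compact set with connected complement $E$. A source is an element of $\cE(D)$, the space of complex valued distributions supported in $D$. The outgoing solution of $\Delta u+k^2u=-f$ and its far field pattern are
\[
u_f(x,k)=\int\Phi_k(x,y)f(y)\,dy,\quad x\in E,\qquad
u_f^\infty(\theta,k)=\hat f(k\theta),\quad \theta\in\mathbb S^{n-1}.
\]
Here $\hat f(\xi)=\int e^{-i\xi\cdot y}f(y)dy$, and $\Phi_k(x,y)$ equals $\frac i4H_0^{(1)}(k|x-y|)$ for $n=2$ and $e^{ik|x-y|}/(4\pi|x-y|)$ for $n=3$. We call $m_f:=\hat f(0)$ the mean of $f$. The wave number runs through an interval $\cI=(k_{min},k_{max})$ with $0<k_{min}<k_{max}$. A source $f(y)a(k)$ with a known nontrivial continuous profile $a$, as in \cite{JLZ}, reduces to this case after shrinking $\cI$.

A hypersurface $\Sigma\subset E$ is called \emph{admissible} if it is connected, real analytic, without boundary and closed as a subset of $\R^n$, and if $D$ lies in one of the two components of $\R^n\setminus\Sigma$. Lines, planes, circles, spheres and cylinders are the typical examples. A \emph{piece} of $\Sigma$ is a nonempty relatively open subset, however small. We study the following problem.

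\medskip
\noindent{\bf (IP)}: {\em Find all sources in $\cE(D)$ that produce the data
\[
\big\{|u_f(x,k)|:\ x\in\Gamma,\ k\in\cI\big\}
\]
in one of the following settings.
\begin{itemize}
\item[\rm(M1)] $\Gamma$ is a piece of an admissible $\Sigma$, and either $\Sigma$ is unbounded or $n=2$.
\item[\rm(M2)] $\Gamma\subset E$ is a $C^\infty$ hypersurface that is not real analytic.
\item[\rm(M3)] $n=3$, $\Gamma$ is a piece of a bounded admissible $\Sigma$, and the data also contain $|u_f^\infty(\theta_0,k)|$, $k\in\cI$, for one direction $\theta_0$.
\end{itemize}}

The constant phase is not the only invariance. Since $u_{(\Delta+z)v}=(z-k^2)u_v$ in $E$ for $v\in\cE(D)$, the sources
\begin{equation}\label{flip}
(\Delta+z)v\quad\mbox{and}\quad(\Delta+\ov z)v,\qquad z\in\C\setminus\R,
\end{equation}
have the same intensity everywhere in $E$ at every frequency. Our main result, Theorem \ref{main}, says that this is the only other ambiguity. If $m_f\ne0$, then the solutions $g$ of (IP) are exactly the sources given by
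\begin{equation}\label{all}
\hat g(\xi)=\gamma(|\xi|^2)\hat f(\xi),\qquad
\gamma(z)=c\prod_j\frac{1-z/\ov{z_j}}{1-z/z_j},\qquad |c|=1,
\end{equation}
where the $z_j$ are chosen among the nonreal $z$ for which $f$ has the form $(\Delta+z)v$. For a generic source there are no such $z$, and then $g=cf$. In all cases the data determine the location and the outer shape of the source. This is in contrast with phaseless far field data, which are translation invariant. The assumption $m_f\neq0$ cannot be dropped.

The proof rests on the fact that a source with nonzero mean carries its own reference wave. In three dimensions the term of order $k$ in $u_f$ is the constant $ikm_f/(4\pi)$, and it interferes with the Newtonian potential of $f$. A division by the Laplacian carries this information to every order in $k$. The closest earlier argument is that of Jaming and P\'erez-Esteva \cite[Theorem 3.2]{JPE}. They use a nonzero spherical mean as an internal reference for an interior solution whose modulus is known on an open set. Low frequency expansions are a familiar tool for phased data, see e.g.\ \cite{LU}. The invariance \eqref{flip} is a radial form of the classical zero flipping in one dimension \cite{KST}.

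The paper is arranged as follows. Section \ref{PR} recovers the phase up to one constant for each frequency and proves a H\"older estimate. Section \ref{Uni} describes all solutions of (IP) and gives the uniqueness results. Section \ref{Closed} removes the far field direction from (M3) in several cases. Section \ref{Ex} contains counterexamples and states what remains open.

\section{Phase retrieval without reference sources}\label{PR}

The function $|u_f|^2$ is real analytic on $E\times(0,\infty)$. Hence in (M1) and (M3) two sources $f,g$ with the same data satisfy
\begin{equation}\label{same}
|u_f(x,k)|=|u_g(x,k)|,\qquad x\in\Sigma,\ k>0.
\end{equation}
In (M3) the far field equality also extends to all $k>0$.

For (M2) we use a theorem of Malgrange \cite[Ch.\ VI, Prop.\ 3.11]{Mal}: a germ of a $C^\infty$ manifold contained in a real analytic set of the same dimension is analytic. It shows that, for each $k\in\cI$, the function $|u_f|^2-|u_g|^2$ vanishes in all of $E$, and in particular on a distant hyperplane. So (M2) reduces to (M1) and needs no further treatment.

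\subsection{Low frequency structure of the data}

Let $\Phi_0$ be $-\frac1{2\pi}\log|x-y|$ for $n=2$ and $1/(4\pi|x-y|)$ for $n=3$. For a source $p$ and $x\in E$ define
\[
N_p(x):=\int\Phi_0(x,y)p(y)\,dy,\qquad
V_p:=\begin{cases}m_p/4-iN_p,&n=2,\\ N_p,&n=3.\end{cases}
\]
These functions are harmonic in $E$, and $N_p(x)=m_p\Phi_0(x,0)+O(|x|^{1-n})$ as $|x|\to\infty$.

\begin{lemma}\label{dir}
Let $v$ be harmonic in $E$ with a finite limit at infinity, and let this limit be zero if $n=3$. If $v=0$ on an admissible $\Sigma$, then $v=0$ in $E$.
\end{lemma}
\begin{proof}
Let $G$ be the component of $\R^n\setminus\Sigma$ that does not contain $D$. If $G$ is bounded or the limit is zero, then $v=0$ in $G$ by the maximum principle. The limit is zero whenever $\Sigma$ is unbounded. In the remaining case $G$ is the exterior of a closed plane curve, where bounded solutions of the Dirichlet problem are unique. Thus $v=0$ in $G$, and $E$ is connected.
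\end{proof}

We need sources that depend on $z=k^2$. A \emph{family} is a finite sum $F(z)=\sum_i a_i(z)f_i$, with $f_i\in\cE(D)$ and $a_i$ holomorphic near $z=0$. For small $k$ and $\xi$ we put
\[
u_F(x,k):=\sum_i a_i(k^2)u_{f_i}(x,k),\qquad \hat F(\xi):=\sum_i a_i(|\xi|^2)\hat f_i(\xi).
\]

\begin{lemma}\label{div}
If $\hat F\not\equiv0$, then there are an integer $j\ge0$ and a family $F_*$ such that
\[
u_F=k^{2j}u_{F_*}\ \mbox{ in }E,\qquad \hat F=|\xi|^{2j}\hat F_*,\qquad N_{F_*(0)}\not\equiv0\ \mbox{ in }E.
\]
If $F$ is a real source independent of $z$, then so is $F_*$.
\end{lemma}
\begin{proof}
Suppose that $N_{F(0)}=0$ in $E$. Then the Newtonian potential $v$ of $F(0)$, as a distribution on $\R^n$, belongs to $\cE(D)$, and $F(0)=-\Delta v$. The family
\[
F_1(z):=v+\frac{F(z)-F(0)}z
\]
satisfies $u_F=k^2u_{F_1}$ in $E$ and $\hat F=|\xi|^2\hat F_1$. We repeat this step as long as possible. Each step lowers the vanishing order of the analytic function $\hat F$ at $\xi=0$ by two, so the process stops.
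\end{proof}

\begin{lemma}\label{static}
Let $P,Q$ be families with $\Re(u_P\ov{u_Q})=0$ on an admissible $\Sigma$ for all small $k>0$. Put $p=P(0)$ and $q=Q(0)$. Then
\begin{equation}\label{st1}
\Re(V_p\ov{V_q})=0\quad\mbox{and}\quad \Im(V_p\ov{m_q}+V_q\ov{m_p})=0\quad\mbox{on }\Sigma.
\end{equation}
If $n=2$, or $\Sigma$ is unbounded, or $\Re\big(\hat P(k\theta_0)\ov{\hat Q(k\theta_0)}\big)=0$ for small $k>0$, then also
\begin{equation}\label{st2}
\Re(m_p\ov{m_q})=0.
\end{equation}
\end{lemma}
\begin{proof}
For $n=3$ we have $u_P=V_p+ikm_p/(4\pi)+O(k^2)$. Therefore
\[
\Re(u_P\ov{u_Q})=\Re(V_p\ov{V_q})+\frac k{4\pi}\Im(V_p\ov{m_q}+V_q\ov{m_p})+O(k^2),
\]
which gives \eqref{st1}. If $\Sigma$ is unbounded, multiply the first identity by $|x|^2$ and let $x\to\infty$ along $\Sigma$ to get \eqref{st2}. Under the far field assumption, \eqref{st2} follows by letting $k\to0$.

For $n=2$ put $\tau=-\frac1{2\pi}(\log\frac k2+C_E)$, with Euler's constant $C_E$. The series for $H_0^{(1)}$ gives $u_P=\tau m_p+iV_p+O(k^2\tau)$. Therefore
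\[
\Re(u_P\ov{u_Q})=\tau^2\Re(m_p\ov{m_q})-\tau\Im(V_p\ov{m_q}+V_q\ov{m_p})+\Re(V_p\ov{V_q})+o(1).
\]
Since $\tau\to\infty$ as $k\to0$, all three coefficients vanish.
\end{proof}

\subsection{Phase retrieval}

\begin{theorem}\label{retr}
Let $f,g\in\cE(D)$ have the same data in one of the settings {\rm(M1)--(M3)}, and let $m_f\ne0$. Then for every small $k>0$ there is a constant $c(k)$ of modulus one such that $u_g^\infty(\cdot,k)=c(k)u_f^\infty(\cdot,k)$ on $\mathbb S^{n-1}$.
\end{theorem}
Lemma \ref{radial} below extends this identity to all $k>0$ and to the fields in $E$.
\begin{proof}
By \eqref{same}, Lemma \ref{static} applies to $f-g$ and $f+g$. Then \eqref{st2} gives $|m_g|=|m_f|$, and so
\begin{equation}\label{use1}
m_g\ne0.
\end{equation}

The average of $\hat f(k\theta)$ over $\theta\in\mathbb S^{n-1}$ is an even entire function of $k$. We write it as $\mu_f(k^2)$, so that $\mu_f(0)=m_f$. Take a holomorphic logarithm $\log\mu_f(z)=\sum c_lz^l$ near $0$, and put $\alpha(z):=\exp(-i\sum\Im(c_l)z^l)$. For small real $z$ we have $|\alpha|=1$ and $\alpha\mu_f>0$. Define $\beta$ from $g$ in the same way, and set
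\[
P:=\alpha f-\beta g,\qquad Q:=\alpha f+\beta g.
\]
Then $\Re(u_P\ov{u_Q})=|u_f|^2-|u_g|^2=0$ on $\Sigma$. In (M3) the corresponding identity holds in the direction $\theta_0$. It suffices to show that $\hat P\equiv0$.

Suppose not. Take $j$ and $P_*$ from Lemma \ref{div}, and put $p=P_*(0)$, $q=Q(0)$. The spherical averages of $\hat P=|\xi|^{2j}\hat P_*$ are real, so $m_p$ is real. Also $m_q=|m_f|+|m_g|>0$. After division by $k^{2j}$, Lemma \ref{static} applies to $P_*$ and $Q$. From \eqref{st2} we obtain
\begin{equation}\label{use2}
m_p=0.
\end{equation}
The second identity in \eqref{st1} now shows that $V_p$ is real on $\Sigma$. The first one becomes
\[
V_p\,\Re V_q=0\quad\mbox{on }\Sigma.
\]
At infinity, $\Re V_q$ tends to $m_q/4$ if $n=2$, and is asymptotic to $m_q/(4\pi|x|)$ if $n=3$. By Lemma \ref{dir} it does not vanish identically on $\Sigma$. Both factors are analytic on the connected manifold $\Sigma$, so $V_p=0$ on $\Sigma$. By \eqref{use2} and Lemma \ref{dir}, $N_p=0$ in $E$. This contradicts the choice of $P_*$.
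\end{proof}

\subsection{Stability}

Let $n=3$, and let the admissible surface $\Sigma$ be the boundary of a bounded domain $\Omega\supset D$. Let $\sigma>0$ be the equilibrium density on $\Sigma$, defined by $\int_\Sigma\Phi_0(x,y)\sigma(x)ds(x)=1$ for $y\in\ov\Omega$. We write $\langle v\rangle:=\int_\Sigma v\sigma\,ds$, so that
\begin{equation}\label{eq}
\langle N_p\rangle=m_p.
\end{equation}

\begin{theorem}\label{stab}
Let $f,g\in L^1(D)$ have norms at most $M$ and means of modulus at least $1/M$. Assume that, for all $x\in\Sigma$ and $k\in\cI$,
\[
\big||u_f(x,k)|-|u_g(x,k)|\big|\le\eps,\qquad
\big||u_f^\infty(\theta_0,k)|-|u_g^\infty(\theta_0,k)|\big|\le\eps.
\]
Then
\[
\sup_{k\in\cI}\ \min_{|c|=1}\|u_f(\cdot,k)-c\,u_g(\cdot,k)\|_{L^2(\Sigma)}\le C\eps^\kappa,
\]
where $C,\kappa>0$ depend only on $D,\Sigma,\cI$ and $M$.
\end{theorem}
By \eqref{flip}, the constant $c$ must be allowed to depend on $k$.
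\begin{proof}
We may assume that $\eps$ is small. Below, $\|\cdot\|$ is the maximum norm on $\Sigma$, and all constants depend only on $D,\Sigma,\cI,M$. For $x,x'\in\Sigma$ consider the entire function
\[
G_{x,x'}(k):=u_f(x,k)\ov{u_f(x',\ov k)}-u_g(x,k)\ov{u_g(x',\ov k)},\qquad |G_{x,x'}(k)|\le Ce^{C|k|}.
\]
We have $|G_{x,x}|\le C\eps$ on $\cI$. By the two constants theorem, $|G_{x,x}|\le C\delta$ on $[-1,1]$, where $\delta=\eps^{\kappa_0}$ with some $\kappa_0>0$. The same bound holds for the difference of the far field intensities. Put $L=\log(1/\delta)$.

\emph{Step 1: a linear estimate.} Fix a small $k>0$. For a source $p$ write $u_p(\cdot,\pm k)=A_p\pm\frac{ik}{4\pi}W_p$, where
\[
A_p(x)=\int\frac{\cos k|x-y|}{4\pi|x-y|}p(y)dy,\qquad W_p(x)=\int\frac{\sin k|x-y|}{k|x-y|}p(y)dy.
\]
We claim that
\begin{equation}\label{lin}
\|W_p-\langle A_p\rangle\|+|\hat p(k\theta_0)-\langle A_p\rangle|\le Ck\|A_p\|.
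\end{equation}
The single layer operator with kernel $\Phi_0$ is an isomorphism from $L^2(\Sigma)$ onto $H^1(\Sigma)$. The one with kernel $\Re\Phi_k$ differs from it by $O(k^2)$. Let $w(y)$ be $e^{-ik\theta_0\cdot y}$ or $\sin(k|x-y|)/(k|x-y|)$. Then $w$ solves the Helmholtz equation, and $\|w-1\|_{H^1(\Sigma)}\le Ck$. Hence, on $\Sigma$, $w$ is a single layer potential with kernel $\Re\Phi_k$ and density $\psi=\sigma+O(k)$ in $L^2(\Sigma)$. The representation holds in $\Omega$ too, since $k^2$ is below the first Dirichlet eigenvalue. Thus $\int pw\,dy=\int_\Sigma A_p\psi\,ds$, which proves \eqref{lin}.

\emph{Step 2: approximate identities.} Choose constants $\alpha,\beta$ of modulus one, depending on $k$, so that $\alpha\langle A_f\rangle$ and $\beta\langle A_g\rangle$ are positive. Put $p=\alpha f-\beta g$ and $q=\alpha f+\beta g$. Then $\langle A_p\rangle$ is real, and $\langle A_q\rangle\ge1/M$ by \eqref{eq}. For both signs,
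\[
\Re(A_p\ov{A_q})+\frac{k^2}{16\pi^2}\Re(W_p\ov{W_q})\pm\frac k{4\pi}\Im(A_p\ov{W_q}+A_q\ov{W_p})=G_{x,x}(\pm k)=O(\delta).
\]
Put $\eta=\delta/k+k\|A_p\|$. Using \eqref{lin}, we obtain
\begin{equation}\label{approx}
\Re(A_p\ov{A_q})=O(\eta),\qquad \langle A_q\rangle\Im A_p+\langle A_p\rangle\Im A_q=O(\eta).
\end{equation}
The far field bound and \eqref{lin} give $\langle A_p\rangle=O(\eta)$. Hence $\Im A_p=O(\eta)$, and
\begin{equation}\label{prod}
\|A_p\,\Re A_q\|\le C\eta.
\end{equation}

\emph{Step 3: division by $\Re A_q$.} The functions $A_p$ and $\Re A_q$ extend holomorphically, with uniform bounds, to a fixed complex neighbourhood of $\Sigma$. Since $\langle\Re A_q\rangle\ge1/M$, no limit of functions $\Re A_q$ vanishes identically on $\Sigma$. By Montel's theorem there is a uniform $d\ge1$ with the following property: at each point of $\Sigma$, some derivative of $\Re A_q$ of order at most $d$, in a fixed finite atlas, has modulus at least $1/C$. By Taylor's formula, the maximum of $|\Re A_q|$ on any surface ball of small radius $r$ is at least $r^d/C$.

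Suppose that $\|A_p\|\ge\delta$. At complex distance at most $1/L$ from $\Sigma$, in the charts, the two constants theorem gives $|A_p|\le C\|A_p\|^{1-C/L}\le C\|A_p\|$. By Cauchy's estimate the surface gradient of $A_p$ is at most $CL\|A_p\|$. So $|A_p|\ge\|A_p\|/2$ on a ball of radius $1/(CL)$, and \eqref{prod} yields
\[
\|A_p\|\le C_1L^d\big(\delta/k+k\|A_p\|\big).
\]
Put $k_1=1/(2C_1L^d)$. For $k\in[k_1/2,k_1]$ we obtain $\|A_p\|\le CL^{2d}\delta$, which is also true if $\|A_p\|<\delta$. Since $\|u_p\|\le C\|A_p\|$ by \eqref{lin}, it follows that $|G_{x,x'}|\le C\delta^{1/2}$ on $[k_1/2,k_1]$ for all $x,x'$.

\emph{Step 4: return to $\cI$.} Let $T$ be the Taylor polynomial of $G_{x,x'}$ at $0$ of degree $J-1$. For large $J$ we have $|G_{x,x'}(k)-T(k)|\le(C|k|/J)^J$ for $|k|\le k_{max}$. Chebyshev's inequality for polynomials gives $\sup_\cI|T|\le(C/k_1)^J\sup_{[k_1/2,k_1]}|T|$. Hence
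\[
\sup_\cI|G_{x,x'}|\le(CL^d)^J\delta^{1/2}+(C/J)^J.
\]
For $J=\lfloor L/(8d\log L)\rfloor$ and large $L$, the right side is at most $\delta^{1/4}+\delta^{1/(17d)}$. Finally, expanding the squares shows that
\[
\min_{|c|=1}\|v-cw\|_{L^2(\Sigma)}^2\le\sqrt2\,\|v\otimes\ov v-w\otimes\ov w\|_{L^2(\Sigma\times\Sigma)}.
\]
Taking $v=u_f(\cdot,k)$ and $w=u_g(\cdot,k)$ completes the proof.
\end{proof}

\section{Uniqueness}\label{Uni}

It remains to find the possible functions $c(k)$ in Theorem \ref{retr}. For a source $f\ne0$, let $Z(f)$ be the collection of all $z\in\C\setminus\R$ such that $f=(\Delta+z)^\nu v$ for some $\nu\ge1$ and some compactly supported distribution $v$. Each $z$ is repeated according to the largest such $\nu$.

We use the following standard fact \cite[Theorem 7.3.2]{Hor}. A differential equation with constant coefficients and compactly supported right side $f$ has a compactly supported solution if and only if $\hat f$ divided by the symbol is entire. So the multiplicity of $z$ in $Z(f)$ is the largest $\nu$ for which $\hat f(\zeta)/(\zeta\cdot\zeta-z)^\nu$ is entire on $\C^n$.

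\begin{lemma}\label{radial}
Let $f\in\cE(D)$, $f\neq0$.
\begin{itemize}
\item[\rm(i)] Let $\{z_j\}$ be an empty, finite or infinite part of $Z(f)$. Then \eqref{all} defines a source $g\in\cE(D)$, and $u_g=\gamma(k^2)u_f$ in $E$ for all $k>0$.
\item[\rm(ii)] Let $g$ be a compactly supported distribution. Suppose that for each $k$ in a segment of the real or imaginary axis there is $c(k)$ of modulus one with $\hat g(k\theta)=c(k)\hat f(k\theta)$ for all $\theta\in\mathbb S^{n-1}$. Then $g$ is one of the sources in {\rm(i)}.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\theta_1$ such that $\hat f(k\theta_1)$ does not vanish identically in $k$.

(i) The numbers $\pm\sqrt{z_j}$ are zeros of this entire function of exponential type. Hence $\sum1/|z_j|<\infty$ and the product converges. Let $\gamma_J$ be its $J$-th partial product. There is a compactly supported $v_J$ with $f=\prod_{j\le J}(1+\Delta/z_j)v_J$. It is analytic in the connected set $E$, so $v_J\in\cE(D)$. The source $g_J:=c\prod_{j\le J}(1+\Delta/\ov{z_j})v_J$ belongs to $\cE(D)$ and satisfies
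\[
\hat g_J=\gamma_J(|\xi|^2)\hat f,\qquad u_{g_J}=\gamma_J(k^2)u_f\ \mbox{ in }E.
\]
Since $|\gamma_J|=1$ on $\R$, dominated convergence gives $g_J\to g$ as tempered distributions. This proves (i).

(ii) The identity $\hat g(k\theta)\hat f(k\theta_1)=\hat f(k\theta)\hat g(k\theta_1)$ holds on the segment, and hence for all $k\in\C$. Taking $\theta=-\theta_1$, we see that the numerator and the denominator of
\[
\gamma(k^2):=\frac{\hat g(k\theta_1)\hat f(-k\theta_1)}{\hat f(k\theta_1)\hat f(-k\theta_1)}
\]
are both even in $k$. So $\gamma$ is a quotient of entire functions of order at most $1/2$, and $\hat g=\gamma(|\xi|^2)\hat f$. The identity $\gamma(z)\ov{\gamma(\ov z)}=1$ holds on a real segment, and hence everywhere. Therefore the poles $z_j$ of $\gamma$ are nonreal, and its zeros are the numbers $\ov{z_j}$. Hadamard's theorem gives the product in \eqref{all}. Since $\gamma(\zeta\cdot\zeta)\hat f(\zeta)=\hat g(\zeta)$ is entire, $\{z_j\}$ is a part of $Z(f)$.
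\end{proof}

The \emph{outer support} $D_f$ of $f$ is the complement of the unbounded component of $\R^n\setminus\supp f$. We can now state the main result.

\begin{theorem}\label{main}
Let $f\in\cE(D)$ with $m_f\ne0$. In each of the settings {\rm(M1)--(M3)}, a source $g\in\cE(D)$ has the same data as $f$ if and only if it is given by \eqref{all} with a part $\{z_j\}$ of $Z(f)$. In particular:
\begin{itemize}
\item[\rm(i)] the data determine $f$ up to a constant of modulus one if and only if $Z(f)=\emptyset$;
\item[\rm(ii)] the data always determine the outer support $D_f$ and the function $|\hat f|$ on $\R^n$.
\end{itemize}
\end{theorem}
\begin{proof}
The equivalence follows from Theorem \ref{retr} and Lemma \ref{radial}. Statement (i) follows because a single factor in \eqref{all} is not constant. For (ii), note that $|\gamma|=1$ on $\R$, so $|\hat g|=|\hat f|$. Lemma \ref{radial}(i), with $D_f$ in place of $D$, gives $D_g\subset D_f$. Since $m_g\ne0$, we may exchange $f$ and $g$.
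\end{proof}

The condition $Z(f)=\emptyset$ holds as soon as one separated part of the source is simple. The energy argument in the next proof adapts the one showing that the eigenvalue in the Pompeiu problem is real \cite{Ber}.

\begin{theorem}\label{simple}
Let $D_1,D_2$ be disjoint compact sets whose union has connected complement. Let $f=h+f_2$, with $0\ne h\in\cE(D_1)$ and an arbitrary $f_2\in\cE(D_2)$. Then $Z(f)=\emptyset$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] $D_1$ is a point and $h$ is a multiple of the Dirac measure;
\item[\rm(b)] $D_1$ is the closure of a Lipschitz domain $O$, and $h\in L^2(O)$ is harmonic in $O$.
\end{itemize}
Moreover, for any ball $B$, the sources with $m_f\neq0$ and $Z(f)=\emptyset$ form a dense $G_\delta$ subset of $L^2(B)$.
\end{theorem}
\begin{proof}
Let $f=(\Delta+z)v$ with $v$ compactly supported. By analyticity, $v$ is supported in $D_1\cup D_2$. Its part $v_1$ in $D_1$ is nonzero and satisfies $(\Delta+z)v_1=h$. In case (a) the left side has order at least two, which is impossible. In case (b), $v_1\in H^2(\R^n)$ vanishes outside $O$, so $v_1\in H_0^2(O)$. As $h$ is harmonic,
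\[
0=\int_Oh\,\Delta\ov{v_1}\,dy=\|\Delta v_1\|_{L^2}^2-z\|\nabla v_1\|_{L^2}^2.
\]
Thus $z$ is real.

For the last statement, consider the set of $f\in L^2(B)$ such that $\hat f$ vanishes on $\{\zeta\cdot\zeta=z\}$ for some $z$ with $|z|\le J$ and $|\Im z|\ge1/J$. It is closed. Any $f\in L^2(B)$ can be approximated by setting it to zero in a thin slab and adding a small constant on a smaller ball inside the slab. By (b), the closed set has no interior. The same is true of $\{m_f=0\}$, and Baire's theorem applies.
\end{proof}

Within the class of real sources, neither the condition on the mean nor the far field direction is needed.

\begin{theorem}\label{real}
Let $n=3$, and let $\Gamma$ be a piece of any admissible surface $\Sigma$. If $f,g\in\cE(D)$ are real and $|u_f|=|u_g|$ on $\Gamma\times\cI$, then $g=\pm f$.
\end{theorem}
\begin{proof}
Suppose that $f-g$ and $f+g$ are both nonzero, and apply Lemma \ref{div} to each. We obtain real sources $p,q$ with $N_p\not\equiv0$, $N_q\not\equiv0$, and $\Re(u_p\ov{u_q})=0$ on $\Sigma$. By \eqref{st1}, $N_pN_q=0$ on $\Sigma$. One factor then vanishes on all of $\Sigma$, contrary to Lemma \ref{dir}.
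\end{proof}

\section{Closed surfaces without far field data}\label{Closed}

In this section $n=3$, the admissible surface $\Sigma$ bounds a bounded domain $\Omega\supset D$, and $\Gamma$ is a piece of $\Sigma$. Only $|u_f|$ on $\Gamma\times\cI$ is measured. The competing source $g$ is an arbitrary complex distribution. The fields are entire in $k$, so equality of the data means
\begin{equation}\label{entire}
u_f(x,k)\ov{u_f(x,\ov k)}=u_g(x,k)\ov{u_g(x,\ov k)},\qquad x\in\Sigma,\ k\in\C.
\end{equation}
Our first result replaces the far field direction by a causality bound on the time delay at zero frequency, in the spirit of Wigner \cite{Wig}.

\begin{theorem}\label{far}
Let $f\in L^1(D)$ with $m_f\ne0$. Assume that $f\ge0$, or that
\begin{equation}\label{distance}
\dist(D,\Sigma)\ge4\,\diam(D)\,\frac{\|f\|_{L^1}}{|m_f|}.
\end{equation}
Then all conclusions of Theorem \ref{main} hold for the data $|u_f|$ on $\Gamma\times\cI$ alone.
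\end{theorem}
\begin{proof}
We may assume that $m_f=1$. Let $g\in\cE(D)$ have the same data. Fix $x\in\Sigma$ and put $r=\dist(x,D)$. We first show that $N_f(x)\neq0$ and that, for some $\lambda\in[0,r/4]$,
\begin{equation}\label{quad}
|u_f(x,k)u_f(x,-k)|\le|N_f(x)|^2(1+\lambda^2k^2),\qquad k\in\R.
\end{equation}
For $f\ge0$ this is clear with $\lambda=0$. Under \eqref{distance} take $\lambda=\diam(D)\|f\|_{L^1}$, and write
\[
w(k):=4\pi re^{-ikr}u_f(x,k)=\int e^{ikt(y)}\frac r{r+t(y)}f(y)dy,
\]
where $t(y)=|x-y|-r\in[0,\diam D]$. Then
\begin{equation}\label{w0}
|4\pi rN_f(x)-1|=|w(0)-1|\le\lambda/r\le1/4.
\end{equation}
By symmetry, $w(k)w(-k)$ is a double integral with the factor $\cos k(t(y)-t(y'))$. Hence $|w(k)w(-k)-w(0)^2|\le\lambda^2k^2/2$. Since $|w(0)|^2>1/2$, this proves \eqref{quad}.

For any $r'<r$, the function $e^{-ir'k}u_g(x,k)$ is polynomially bounded in the closed upper half plane. The logarithm of its modulus is therefore bounded by the Poisson integral of its boundary values. By \eqref{entire}, $|u_g|=|u_f|$ for all real $k$. Letting $r'\to r$ and using \eqref{quad}, we get for $s>0$
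\[
\log\left|\frac{u_g(x,is)}{N_g(x)}\right|\le-rs+\frac s\pi\int_0^\infty\frac{\log(1+\lambda^2k^2)}{k^2+s^2}dk\le-(r-\lambda)s.
\]
Since $u_g(x,is)=N_g(x)-sm_g/(4\pi)+O(s^2)$, division by $s$ and the limit $s\to0$ give
\begin{equation}\label{delay}
\Re\frac{m_g}{4\pi N_g(x)}\ge r-\lambda\ge\frac{3r}4.
\end{equation}
In particular \eqref{use1} holds. We multiply $g$ by a constant of modulus one so that $m_g>0$. Then $\Re N_g>0$ on $\Sigma$. Applying \eqref{st1} to $f-g$ and $f+g$, we find
\[
|N_g|=|N_f|,\qquad m_g\Im N_g=\Im N_f\quad\mbox{on }\Sigma.
\]
If $f\ge0$, both potentials are therefore positive on $\Sigma$. Under \eqref{distance}, the estimates \eqref{w0} and \eqref{delay} give $\Re N_f>0$, $|\Im N_f|\le|N_f|/4$ and $m_g\ge9/16$. Hence $|\Im N_g|\le\frac49|N_g|$. In both cases
\[
N_f+N_g=a+ib\quad\mbox{on }\Sigma,\qquad\mbox{with $a,b$ real and }|b|<a.
\]

We now follow the proof of Theorem \ref{retr}, in which $q=f+g$. That proof used \eqref{st2} only to obtain \eqref{use1} and \eqref{use2}, so it remains to prove \eqref{use2}. As $m_p$ is real, \eqref{st1} gives
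\[
\Im N_p=-\frac{m_p}{m_q}\,b,\qquad \Re N_p=\frac{m_p}{m_q}\,\frac{b^2}a\quad\mbox{on }\Sigma.
\]
By \eqref{eq}, $m_p=m_p\langle b^2/a\rangle/\langle a\rangle$. Since $b^2/a<a$, we conclude that $m_p=0$.
\end{proof}

If both sources satisfy \eqref{distance}, the far field direction can be removed from Theorem \ref{stab} as well. Indeed, for small $k$, \eqref{w0} gives $\Re A_q\ge1/C$ and $|\Im A_q|\le\frac12\Re A_q$. The last computation, applied to \eqref{approx}, then yields $\langle A_p\rangle=O(\eta)$. This was the only use of the far field bound.

Theorem \ref{far} covers every integrable source with nonzero mean, once the surface is distant enough. The next theorem covers every enclosing sphere, however close, for generic sources. Its proof expands the data at a scattering resonance of the sphere instead of at $k=0$.

\begin{theorem}\label{generic}
Let $\Gamma$ be a piece of the unit sphere $\Sigma\subset\R^3$, and let $B=\{|y|<\rho\}$ with $\rho<1$. There is a dense $G_\delta$ set of $f\in L^2(B)$ with the following property. If $g$ is a distribution with compact support in the open unit ball and $|u_g|=|u_f|$ on $\Gamma\times\cI$, then $g=cf$ with a constant $c$ of modulus one.
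\end{theorem}
\begin{proof}
For integers $J,J'\ge2$, consider the set of $f$ for which some $g$ with the same data satisfies
\[
\supp g\subset\{|y|\le1-1/J\},\quad\|g\|_{H^{-J}}\le J,\quad\min_{|c|=1}\|g-cf\|_{H^{-J-1}}\ge1/J'.
\]
These sets are closed by Rellich's theorem, and their union is the set where the property fails. So it suffices to prove the property for a dense set of $f$.

\emph{Step 1: resonances.} For $s>0$ let $v_f(s)$ and $w_f(s)$ be the restrictions of $u_f(\cdot,is)$ and $u_f(\cdot,-is)$ to $\Sigma$. A dot will denote $d/ds$. By \eqref{entire},
\begin{equation}\label{vw}
w_f\ov{v_f}=w_g\ov{v_g}.
\end{equation}
Let $\Pi_j$ be the projection onto the space $\cH_j$ of spherical harmonics of degree $j$. The addition theorems for $e^{-s|x-y|}/|x-y|$ and $\sinh(s|x-y|)/|x-y|$ give, for every source in the unit ball,
\begin{equation}\label{L}
\Pi_jw=L_j(s)\,\Pi_jv,\qquad L_j(s)=1+(-1)^j\pi\frac{I_{j+1/2}(s)}{K_{j+1/2}(s)}.
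\end{equation}
The quotient $I_\nu(s)/K_\nu(s)$ of modified Bessel functions increases in $s$ from $0$ to $\infty$ with positive derivative. It decreases strictly to $0$ as $\nu$ increases. Hence, for odd $\ell$, the function $L_\ell$ has one positive zero $s_\ell$, and this zero is simple. Moreover $L_j(s_\ell)\ne0$ for $j\ne\ell$, and $s_\ell\to\infty$. Any pair $v,w$ that is analytic in $s$ and satisfies \eqref{L} therefore has the following property at $s=s_\ell$:
\begin{equation}\label{res}
w=0\ \mbox{ if and only if }\ v\in\cH_\ell,\quad\mbox{and in this case }\ \Pi_\ell\dot w=\dot L_\ell\,v.
\end{equation}

By a theorem of Stern and Lewy \cite{BH,Lewy}, for each odd $\ell$ there is a real $Y\in\cH_\ell$ whose zero set is a single closed curve $\mathcal N$, on which the gradient of $Y$ does not vanish. Any $Y'\in\cH_\ell$ that vanishes on $\mathcal N$ is a multiple of $Y$. This is because $Y$ is the first Dirichlet eigenfunction of each of its nodal domains.

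\emph{Step 2: a dense set of sources.} Let $0<t<\rho/2$, and let $f_0,\chi\in C_c^\infty(B)$ vanish for $|y_3|\le2t$, with $\chi\ge0$ and $\chi\ne0$. Let $h$ equal $|y|^\ell Y(y/|y|)$ for $|y|<t$ and zero elsewhere. Put
\[
f=(1-s_\ell^{-2}\Delta)^2f_0+\eps(\Delta-s_\ell^2)\chi+\eps'h.
\]
At $k=\pm is$, the operator $\Delta$ multiplies the exterior field by $s^2$. So $v_f(s_\ell)=\eps'v_h(s_\ell)$ is a positive multiple of $Y$, and $\dot w_f(s_\ell)=2\eps s_\ell w_\chi(s_\ell)+O(\eps')$ with $w_\chi>0$. Take $0<\eps'\ll\eps$ and rescale $Y$. At $s=s_\ell$ we then have
\begin{equation}\label{good}
v_f=Y,\qquad w_f=0,\qquad \dot w_f\mbox{ has no zeros on }\Sigma.
\end{equation}
Also $Z(f)=\emptyset$ by Theorem \ref{simple}(b). Such $f$ approximate $f_0$ if $\ell$ is large and then $\eps$ is small. Since $t$ is arbitrary, they are dense in $L^2(B)$. Fix such an $f$, and let $g$ have the same data.

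\emph{Step 3: the leading order.} In this step $s=s_\ell$. By \eqref{vw} and analyticity, $w_g=0$ or $v_g=0$. In either case \eqref{res} gives $w_g=0$ and $Y':=v_g\in\cH_\ell$. Differentiating \eqref{vw} gives
\[
\dot w_g\ov{Y'}=\dot w_fY.
\]
The odd function $Y':\Sigma\to\C$ has a zero by the Borsuk--Ulam theorem. By \eqref{good}, all its zeros lie on $\mathcal N$. At each of them the right side has nonzero gradient, so $\dot w_g\ne0$ there. The zero set of $Y'$ is thus nonempty, open and closed in $\mathcal N$. Hence $Y'=cY$, and $\ov c\,\dot w_g=\dot w_f$. Applying $\Pi_\ell$ and \eqref{res}, we get $|c|=1$. After multiplying $g$ by $\ov c$, we have $v_g=Y$ and $\dot w_g=\dot w_f$.

\emph{Step 4: all higher orders.} For real $s$ near $s_\ell$, choose analytic functions $\alpha,\beta$ of modulus one such that $\alpha\int_\Sigma v_fY$ and $\beta\int_\Sigma v_gY$ are positive. Both equal $1$ at $s_\ell$. Put $v_\pm=\alpha v_f\pm\beta v_g$ and $w_\pm=\alpha w_f\pm\beta w_g$.

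Suppose that $v_-\not\equiv0$, and write $v_-=(s-s_\ell)^jv$ with $v(s_\ell)\ne0$. By \eqref{L}, $w_-=(s-s_\ell)^jw$ with $w$ analytic, and the pair $v,w$ satisfies \eqref{L}. Equation \eqref{vw} becomes
\[
w\,\ov{v_+}+w_+\ov v=0.
\]
At $s=s_\ell$ we have $v_+=2Y$, $w_+=0$ and $\dot w_+=2\dot w_f$. So $w=0$ and $v\in\cH_\ell$ there, and differentiation gives
\[
\dot w\,Y+\dot w_f\,\ov v=0.
\]
By \eqref{good}, $v$ vanishes on $\mathcal N$, so $v=c'Y$. The number $c'$ is real by the choice of $\alpha$ and $\beta$. Thus $\dot w=-c'\dot w_f$. Applying $\Pi_\ell$ and \eqref{res}, we get $c'=-c'$, which contradicts $v(s_\ell)\ne0$.

Hence $\alpha u_f(\cdot,is)=\beta u_g(\cdot,is)$ on $\Sigma$ for $s$ near $s_\ell$. By the maximum principle for $\Delta-s^2$, this also holds outside $\Sigma$. Letting $|x|\to\infty$ gives $\alpha\hat f(is\theta)=\beta\hat g(is\theta)$ for all $\theta$. Since $Z(f)=\emptyset$, Lemma \ref{radial}(ii) completes the proof.
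\end{proof}

\section{Examples and discussions}\label{Ex}

\subsection{The radial factor occurs}
Let $h$ be a real test function with $m_h\ne0$, and let $z\in\C\setminus\R$. The real source $f=(\Delta+z)(\Delta+\ov z)h$ has nonzero mean. It has the same data as $(\Delta+z)^2h$, which is not a multiple of $f$. So the product in \eqref{all} cannot be omitted, and in Theorem \ref{real} both sources have to be real.

\subsection{Sources with zero mean}
Let $h\ne0$ be a test function that is invariant under rotations in $(y_1,y_2)$, and put $f_\pm=(\pa_1\pm i\pa_2)h$. With polar coordinates $(\varrho,\varphi)$ in $(x_1,x_2)$ we have $u_{f_\pm}=e^{\pm i\varphi}\pa_\varrho u_h$. The two sources have the same phaseless near field and far field data everywhere. However, $\hat f_-/\hat f_+=(\xi_1-i\xi_2)/(\xi_1+i\xi_2)$ is not radial. Thus Theorem \ref{main} fails without the assumption $m_f\ne0$, in each of (M1)--(M3).

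For flat detectors no symmetry is needed for such a failure. Let $h\ge0$ be any nonzero test function supported in $\{y_n<0\}$, and put $f_\pm=\pa_nh\pm i(y_1\pa_n-y_n\pa_1)h$. On $\{x_n=0\}$ the fields are $(1\pm ix_1)\pa_nu_h$. They have equal moduli, and their quotient depends on $x$.

\subsection{Open questions}
We have not classified the ambiguities of complex sources with zero mean. We also do not know whether the far field direction in (M3) can be removed for every source with nonzero mean. Theorems \ref{real}, \ref{far} and \ref{generic} remove it only in the cases stated there.

\end{document}
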